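# Derivative-Free Optimization via Classification: When Good Classifiers Merely Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based optimization alternates between learning a region of good solutions and sampling from it. The query bound of Yu, Qian, and Hu (2016) assumes that the learned classifiers are small and miss little of the target region. This paper assumes only that such classifiers *exist* at every level, and determines what it costs to find them. Let $p$ be the measure of the target. If the classifiers miss less than half of each sublevel set, we solve the problem with $\tilde O(\ln(1/p))$ queries for boxes, subcubes, balls and ellipsoids. The threshold one half is exact: from there on, $p^{-1/2}$ queries are necessary, and nearly sufficient for boxes in fixed dimension. For boxes in $n$ dimensions with shrinking rate $\gamma$, the optimal exponent of $n$ is $e\ln\gamma-\frac12\ln\ln\gamma+O(1)$. When the boxes miss nothing and the objective has no plateaus, a simple polynomial-time algorithm is optimal up to a factor $\tilde O(n)$.

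## Introduction

Many objective functions can be evaluated but have no usable derivatives and no convexity. One way to minimize them is to label the evaluated solutions as good or bad, fit a classifier, and draw new solutions from its positive region. Yu, Qian, and Hu (2016) bounded the query complexity of this scheme by two properties of the classifiers, the *error-target dependence* and the *shrinking rate*. Their bound motivated the RACOS algorithm, which learns axis-parallel boxes.

Both properties are assumptions about the output of the learner. The same holds for the sequential bound of Hu, Qian, and Yu (2017) and for the shattering-rate bound of Han et al. (2025). Hashimoto, Yadlowsky, and Duchi (2018) give the closest guarantee that includes the learning step. They prove linear convergence when every sublevel set belongs to the hypothesis class, at a cost governed by the VC dimension and the disagreement coefficient. Their extension to the non-realizable case assumes that the best hypothesis classifies the minimizer correctly.

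This leaves a basic question. If the hypothesis class *contains* classifiers of the quality that Yu, Qian, and Hu ask for, can an algorithm exploit them? We make three contributions.

- We prove a general query bound whose assumptions concern only the objective and the hypothesis class (Theorem 1). It counts all training samples. The classifiers may consist mostly of bad solutions and may exclude the minimizer.
- For boxes that miss nothing, we identify thresholds $\Gamma_1=e/(e-1)<\Gamma_2<\cdots$ on the shrinking rate. Below $\Gamma_k$, a polynomial-time algorithm uses $\tilde O(n^k\ln(1/p))$ queries (Theorem 2). Above $\Gamma_k$, every algorithm needs $\Omega(n^k\ln(1/p))$ (Theorem 4).
- We show that the tolerated miss rate is optimal (Theorem 3), and that our dependence on the shrinking rate is also nearly optimal for subcubes and ellipsoids (Theorem 5).

The next sections give the background, the general bound, the algorithm for boxes, and the lower bounds. All proofs are in the appendix.

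## Background

Let $X$ be $\{0,1\}^n$ or a compact subset of $\mathbb R^n$ of positive volume. Write $|S|$ for the probability of $S$ under the uniform distribution on $X$. The objective $f:X\to\mathbb R$ is measurable and has minimum $f^*$. Put
$$D_\alpha=\{f\le\alpha\},\qquad D_\epsilon=\{f\le f^*+\epsilon\},\qquad L=1+\ln(1/|D_\epsilon|),$$
where $|D_\epsilon|>0$. The subscript $\epsilon$ always denotes this target region.

We identify a classifier with its positive region. A hypothesis class $\mathcal H$ is thus a family of subsets of $X$, assumed to satisfy the usual measurability conditions of VC theory. The notation $\tilde O$ hides a factor polynomial in $\ln(2nL/\delta)$.

**DEFINITION 1** (Query Complexity; Yu and Qian 2014)
*The $(\epsilon,\delta)$-query complexity of an algorithm on $f$ is the number of evaluations after which it has evaluated a point of $D_\epsilon$ with probability at least $1-\delta$.*

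In iteration $t$, a classification-based algorithm labels its sample by a threshold $\alpha_t$ and learns a region $h_t$. It then samples from $h_t$ with probability $\lambda$, and from $X$ otherwise. Theorem 1 of Yu, Qian, and Hu (2016) bounds its query complexity by
$$O\Bigg(\frac1{|D_\epsilon|}\Big((1-\lambda)+\frac{\lambda}{\gamma T}\sum_{t=1}^T\frac{1-\theta_0-R_t/(1-\lambda)}{|D_{\alpha_t}|}\Big)^{-1}\ln\frac1\delta\Bigg).\tag{1}$$
Here $R_t$ is the generalization error of $h_t$, and the shrinking rate $\gamma$ satisfies $|h_t|\le\gamma|D_{\alpha_t}|$. Their definition of the error-target dependence $\theta_0$ implies that every sublevel set $D\subseteq D_{\alpha_t}$ satisfies
$$|D\setminus h_t|\le\big(\theta_0+R_t/(1-\lambda)\big)|D|.\tag{2}$$

We use two published results, in which $c_0$ and $c_1$ are absolute constants.

**LEMMA 1** (Li, Long, and Srinivasan 2001; Har-Peled and Sharir 2011)
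*Let $\mathcal R$ have VC dimension at most $d$, with $d\ge1$, and let $0<a,\xi,\delta\le\frac12$. Let $\hat P$ be the empirical distribution of $m\ge c_0\xi^{-2}a^{-1}(d\ln\frac1a+\ln\frac1\delta)$ independent draws from $P$. With probability at least $1-\delta$, every $S\in\mathcal R$ satisfies $|\hat P(S)-P(S)|\le\xi\max\{P(S),a\}$.*

**LEMMA 2** (Nazarov, Sodin, and Volberg 2003)
*Let $x$ be uniform in a convex body, and let $Q$ be a polynomial of degree at most $q$. For all $w>0$ and $z\ge1$,*
$$\Pr\big[|Q(x)|\ge(c_1z)^qw\big]\le\Pr\big[|Q(x)|\ge w\big]^z.$$

## Theoretical Study

Definition 2 turns the two assumptions behind (1) into a property of the objective.

**DEFINITION 2** ($(\gamma,\theta,\tau)$-Classifiable)
*Let $\gamma,\tau\ge1$ and $0\le\theta<1$. The function $f$ is $(\gamma,\theta,\tau)$-classifiable by $\mathcal H$ if for every $\alpha>f^*+\epsilon$ there exists $B_\alpha\in\mathcal H$ such that*

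1. *(shrinking rate) $|B_\alpha|\le\gamma|D_\alpha|$;*
2. *(miss rate) $|D_\beta\setminus B_\alpha|\le\theta|D_\beta|$ whenever $f^*+\epsilon\le\beta\le\alpha$;*
3. *(plateau ratio) $|D_\alpha|\le\tau|\{f<\alpha\}|$.*

The miss rate corresponds to the factor in (2). The third condition holds with $\tau=1$ if $f$ has no plateau outside $D_\epsilon$, and with $\tau=2$ if $f$ is injective on a finite domain. Some such condition is needed, because a function that is constant outside one tiny box has $\gamma=1$ and $\theta=0$.

Finitely many classifiers are enough. Suppose that a sequence of sublevel sets leads from $X$ to $D_\epsilon$, that consecutive measures differ by a factor of at most $\tau$, and that each set has a classifier satisfying the first two conditions. Rounding $\alpha$ up to the next threshold shows that $f$ is $(\gamma\tau,\theta,\tau)$-classifiable.

No continuity is required. For example, let $g$ have its sublevel sets in $\mathcal H$. Let $f\ge g$ have no plateaus and agree with $g$ on at least a $1/\gamma$ fraction of each sublevel set of $g$. Then $f$ is $(\gamma,0,1)$-classifiable, however the remaining values are chosen.

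A sample reveals only some hypothesis that overlaps the unknown $B_\alpha$. Definition 3 measures how much that hypothesis must be enlarged to cover most of $B_\alpha$.

**DEFINITION 3** (Halo)
*Let $K\ge1$ and $0<s\le\frac12$. The class $\mathcal H$ has $(K,s)$-halos if every $A\in\mathcal H$ of positive measure has a set $N(A)\subseteq X$ with $|N(A)|\le K|A|$ such that, for all $B\in\mathcal H$,*
$$|A\cap B|\ge s\max\{|A|,|B|\}\quad\Longrightarrow\quad|B\setminus N(A)|\le s|B|.$$
*The halos are full if the conclusion can be strengthened to $|B\setminus N(A)|=0$.*

Covering only most of each plausible hypothesis follows the relaxation of the disagreement region by Zhang and Chaudhuri (2014). Descending through sublevel sets of geometrically decreasing volume is the idea of pure adaptive search (Zabinsky and Smith 1992) and nested sampling (Skilling 2006). In nested sampling, enlarging a fitted region is a standard heuristic (Mukherjee, Parkinson, and Liddle 2006). The short list of nearly disjoint candidates in Algorithm 1 is a familiar device from list decoding.

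---

**Algorithm 1** $\mathtt{Learn}(Y,v,m)$

**Input:** a region $Y$, a target measure $v$, a sample size $m$, and parameters $\gamma,\tau,\rho$.

1. Evaluate $m$ uniform points $x_i$ of $Y$. Put $\hat\nu(S)=|Y|\cdot\#\{i:x_i\in S\}/m$.
2. Let $\alpha$ be the least observed value with $\hat\nu(D_\alpha)\ge v$.
3. Call $A\in\mathcal H$ a *candidate* if $|A|\le5\tau\gamma v$ and $\hat\nu(A\cap D_\alpha)\ge\rho v/8$.
4. Starting from an empty list, repeatedly add a candidate that meets each listed set in measure less than $\rho^2v/(3000\tau)$. Stop when there is none, or when the list has $\lfloor160\tau/\rho\rfloor$ members.
5. Return the union $Y'$ of the halos of the listed sets. If a step is undefined or $|Y'|=0$, return $X$.

---

Our optimizer starts from $Y_1=X$ and sets $Y_{t+1}=\mathtt{Learn}(Y_t,16^{-t},m_t)$. This is classification-based optimization with $\lambda=1$ and quantile thresholds. It uses only the ranks of the observed values, and it needs neither $\epsilon$ nor $|D_\epsilon|$.

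**THEOREM 1**
*Let $f$ be $(\gamma,\theta,\tau)$-classifiable by a class $\mathcal H$ of VC dimension $d\ge1$. With $\rho$ as specified below, suppose that $\mathcal H$ has $(K,s)$-halos for $s=\rho^2/(15000\,\tau^2\gamma)$, and put $M=\tau^2\gamma K/\rho^2$.*

*(a) If $\theta<\frac12$ and $\rho=1-2\theta$, the optimizer above has $(\epsilon,\delta)$-query complexity*
$$O\Big(M\,L\,\Big(d\ln(2M)+\ln\frac L\delta\Big)\Big).$$

*(b) If $\theta<1$, $\rho=1-\theta$ and the halos are full, a variant has $(\epsilon,\delta)$-query complexity*
$$O\Bigg(\frac1\rho\sqrt{\frac M{|D_\epsilon|}}\,\Big(d\ln\frac{2M}{|D_\epsilon|}+\ln\frac1\delta\Big)\Bigg).$$

*The implied constants are absolute.*

The improvement over (1) lies in what is assumed and what is counted. Expression (1) can be numerically smaller, since it takes the classifiers as given. Theorem 1 includes the cost of finding them, and our lower bounds show that such a cost is unavoidable.

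We now apply part (a), starting with the two hypothesis classes of RACOS. In Corollaries 1 and 2, the parameters $\gamma$, $\theta<\frac12$ and $\tau$ are fixed, and the $O(1)$ terms depend only on $\theta$ and $\tau$.

**COROLLARY 1**
*Subcubes of $\{0,1\}^n$ have full $((n+1)^k,s)$-halos, where $k=\lfloor\log_2(1/s)\rfloor$. The query complexity is therefore $\tilde O(n^{\log_2\gamma+O(1)}L)$.*

Boxes in a continuous domain are governed by the Poisson distribution. Put $\Gamma_0=1$ and, for $k\ge1$,
$$u_k=(k!)^{1/k},\qquad \frac1{\Gamma_k}=e^{-u_k}+\Pr[\mathrm{Poi}(u_k)>k].\tag{3}$$
The values $\Gamma_1,\dots,\Gamma_4$ are approximately $1.58,\ 2.42,\ 3.65,\ 5.46$.

**COROLLARY 2**
*Axis-parallel boxes in $[0,1]^n$ have $((3n/s)^k,s)$-halos whenever $u_k\ge\ln(1/s)$. They also have full $((3/s)^n,s)$-halos. For $\gamma\ge3$, the query complexity is therefore*
$$\tilde O\big(n^{\,e\ln\gamma-\frac12\ln\ln\gamma+O(1)}L\big).$$

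For round hypotheses, the halos do not depend on the dimension.

**COROLLARY 3**
*Let $X$ be a convex body and $\theta<\frac12$.*

*(a) Euclidean balls contained in $X$ have $(s^{-9},s)$-halos. The query complexity is $\mathrm{poly}(\gamma,\tau,1/\rho)\cdot\tilde O(nL)$.*

*(b) The sets $\{x\in X:Q(x)\le0\}$, with $Q$ a convex polynomial of degree at most $q$, have $(K,s)$-halos with*
$$\ln K=\big(2c_1s^{-1}\ln(1/s)\big)^q\ln(2/s^2).$$
*For $q=2$, $\gamma\ge2$ and fixed $\theta,\tau$, the query complexity is $e^{O(\gamma^2\ln^3\gamma)}\,\tilde O(n^2L)$.*

The case $q=2$ covers ellipsoids of any orientation and eccentricity, and both may change from level to level.

## The Grow-and-Shrink Algorithm

Algorithm 1 searches the whole hypothesis class, and its constants are large. For boxes with $\theta=0$ and $\tau=1$, both drawbacks can be removed. Algorithm 2 maintains a single box. Before lowering the threshold, it tries to grow the box by stepping outside it in at most $k$ coordinates.

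---

**Algorithm 2** Grow-and-Shrink on $[0,1]^n$

**Input:** $k\ge1$ and $\gamma<\Gamma_k$.

Put $\Delta=1/\gamma-1/\Gamma_k$, $\kappa=e^{u_k}$, $A=X$ and $\alpha=+\infty$. In round $t=1,2,\dots$:

1. **Grow.** Repeat $m_t$ times:
   - Draw $x$ uniformly from $A$ and $j$ uniformly from $\{1,\dots,\min(k,n)\}$. Choose a uniformly random set of $j$ coordinates.
   - Independently for each chosen coordinate $i$, draw an *overshoot* $o_i\in[\Delta/(8n),\kappa]$ with density proportional to $o^{-1/j}$. Place $x_i$ beyond a uniformly chosen end of the $i$-th side of $A$, at a distance of $o_i$ times the length of that side.
   - If $x\in X$ and $f(x)<\alpha$, replace $A$ by the smallest box containing $A$ and $x$.
2. **Shrink.** Evaluate $m_t'$ uniform points of $A$. Replace $\alpha$ by the $\lceil\Delta m_t'/4\rceil$-th largest of those values that are below $\alpha$. Replace $A$ by the bounding box of those of the $m_t'$ points whose value is below the new $\alpha$.

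---

**THEOREM 2**
*Fix $k\ge1$ and $1\le\gamma<\Gamma_k$. Let $f$ be $(\gamma,0,1)$-classifiable by boxes in $[0,1]^n$. With the sample sizes given in the proof, Algorithm 2 has $(\epsilon,\delta)$-query complexity*
$$O\big((n^k+n\ln n)\,L\ln(2L/\delta)\big).$$
*It uses $O(n)$ arithmetic and elementary sampling operations per sampled point.*

In particular, $\tilde O(nL)$ queries suffice if every sublevel set fills at least $64\%$ of its bounding box. This is a gain even when the sublevel sets are exactly boxes. The batch size of Hashimoto, Yadlowsky, and Duchi (2018) contains the product of the VC dimension and the disagreement coefficient, and for boxes under the uniform distribution each is at least of order $n$.

## Lower Bounds

The following bounds hold for all randomized adaptive algorithms that observe exact values, whether or not they use classification. Each asserts that some function in the stated class forces the stated $(\epsilon,\delta)$-query complexity. All use the standard device of hiding the target in a region that a fixed query is unlikely to hit.

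### On the Miss Rate

**THEOREM 3**
*For every integer $N\ge2$, functions on $[0,1]$ that are $(1,\frac12,1)$-classifiable by intervals and have $|D_\epsilon|=N^{-2}$ require $(1-\delta)|D_\epsilon|^{-1/2}$ queries.*

The example extends to $[0,1]^n$ by ignoring the other coordinates. For boxes in fixed dimension, the complexity is thus $\tilde O(L)$ for every $\theta<\frac12$. For every $\theta\in[\frac12,1)$, it is $|D_\epsilon|^{-1/2}$ up to logarithmic factors. Expression (1) shows no transition at one half, because the transition comes from learning.

### On Boxes

**THEOREM 4**
*Fix $k\ge0$ and $\gamma>\Gamma_k$. There are $c,C>0$ such that, for $n\ge C$ and $L_0\ge Cn$, functions that are $(\gamma,0,1)$-classifiable by boxes in $[0,1]^n$ and have $L\le L_0$ require $c(1-\delta)n^kL_0$ queries.*

For $\Gamma_{k-1}<\gamma<\Gamma_k$, Algorithm 2 is therefore optimal up to a factor $\tilde O(n)$. By Lemma 4 in the appendix, the exponent in Corollary 2 is optimal up to its $O(1)$ term.

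### On Subcubes and Ellipsoids

**THEOREM 5**
*(a) For $2\le\gamma\le2^n$, functions that are $(\gamma,0,2)$-classifiable by subcubes require $(1-\delta)\binom n{\lfloor\log_2\gamma\rfloor}$ queries.*

*(b) For $2\le\gamma\le\sqrt n$, functions on the unit ball that are $(\gamma,0,1)$-classifiable by the class of Corollary 3(b) with $q=2$ require $\frac12(1-\delta)e^{\gamma^2/34}$ queries.*

The instance in (a) is akin to the jump functions of Droste, Jansen, and Wegener (2002). The instance in (b) hides a direction by concentration of measure, as in lower bounds for erroneous oracles (Singer and Vondrák 2015).

## Conclusion

For boxes, subcubes, balls and ellipsoids, the existence of small classifiers with miss rate below one half, together with a bound on plateaus, is enough for classification-based optimization to converge at a nearly linear rate. The price of shrinking rate $\gamma$ depends on the shape of the hypotheses. It is polynomial in $\gamma$ for balls, about $n^{\log_2\gamma}$ for subcubes, about $n^{e\ln\gamma}$ for boxes, and roughly exponential in $\gamma^2$ for ellipsoids.

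A factor of $n$ remains between Theorems 2 and 4. Theorem 1 bounds queries only, and we do not know whether it can be made computationally efficient for $\theta>0$. Our upper bounds concern new learners and do not analyze the learner inside RACOS.

## Appendix

### Proof of Theorem 1

Put $\theta'=1-\theta-\rho$. This equals $\theta$ in part (a) and $0$ in part (b), so $0\le\theta'\le\frac12$. Put $\sigma=\rho^2/(3000\tau)=5\tau\gamma s$.

Let $\mathcal R$ consist of the strict and non-strict sublevel sets of $f$ and their intersections with members of $\mathcal H$. The sublevel sets form a chain, so they have at most $m+1$ traces on $m$ points. By Sauer's lemma, $\mathcal R$ has VC dimension $O(d)$.

Write $\nu(S)=|S\cap Y|$. Call an execution of $\mathtt{Learn}(Y,v,m)$ *accurate* if
$$|\hat\nu(S)-\nu(S)|\le\tfrac12\max\{\nu(S),\rho v/16\}\qquad\text{for all }S\in\mathcal R.$$
Lemma 1 provides this with $\xi=\frac12$ and any $a\le\min\{\frac12,\rho v/(16|Y|)\}$. In an accurate execution,
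$$\nu(S)\ge\frac{\rho v}{16}\ \Rightarrow\ \hat\nu(S)\ge\frac{\nu(S)}2,\qquad\quad \hat\nu(S)\ge\frac{\rho v}8\ \Rightarrow\ \nu(S)\ge\frac{\hat\nu(S)}2.\tag{4}$$

**LEMMA 3**
*Suppose that some $\bar\alpha\in(f^*+\epsilon,+\infty]$ satisfies $|Y\cap D_{\bar\alpha}|\ge2v$ and*
$$|D_\beta\setminus Y|\le\theta'|D_\beta|+\rho v/4\qquad\text{for } f^*+\epsilon\le\beta\le\bar\alpha.\tag{5}$$
*If the execution is accurate and evaluates no point of $D_\epsilon$, then $\alpha>f^*+\epsilon$ and*
$$|D_\epsilon|<5v,\qquad|D_\alpha|\ge v/2,\qquad|Y'|\le800\rho Mv,\qquad|B_\alpha\setminus Y'|\le\sigma v.$$
*If the halos are full, then $|B_\alpha\setminus Y'|=0$.*

*Proof.* **The threshold.** By (4), $\hat\nu(D_{\bar\alpha})\ge v$. Hence $\alpha$ is defined and $\alpha\le\bar\alpha$. Since $\alpha$ is an observed value, it exceeds $f^*+\epsilon$.

Let $E=\{f<\alpha\}$, which contains $D_\epsilon$. The minimality of $\alpha$ gives $\hat\nu(E)<v$, so $\nu(E)<2v$ by (4). Letting $\beta\uparrow\alpha$ in (5) gives $|E|/2\le\nu(E)+v/4$. Thus $|E|<5v$ and $|D_\alpha|\le5\tau v$. In the other direction, (4) gives $|D_\alpha|\ge\nu(D_\alpha)\ge v/2$.

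**The set $B_\alpha$ is a candidate.** We have $|B_\alpha|\le5\tau\gamma v$ and
$$\nu(B_\alpha\cap D_\alpha)\ge(1-\theta-\theta')|D_\alpha|-\rho v/4\ge\rho v/4.$$
By (4), $\hat\nu(B_\alpha\cap D_\alpha)\ge\rho v/8$.

**The list is maximal.** By (4), every candidate $A$ has $|A\cap D_\alpha|\ge\rho v/16$. Let $J=\lfloor160\tau/\rho\rfloor+1\le161\tau/\rho$. If $J$ candidates had pairwise intersections of measure below $\sigma v$, Bonferroni's inequality would give
$$|D_\alpha|\ge Jv\Big(\frac\rho{16}-\frac{J\sigma}2\Big)\ge J\rho v\Big(\frac1{16}-\frac{161}{6000}\Big)>\frac{J\rho v}{32}>5\tau v.$$
This is impossible, so no candidate can be added when step 4 stops.

Consequently some listed $A$ satisfies $|A\cap B_\alpha|\ge\sigma v\ge s\max\{|A|,|B_\alpha|\}$. Its halo misses at most $s|B_\alpha|\le\sigma v$ of $B_\alpha$, and only a null set if it is full. Finally,
$$|Y'|\le(160\tau/\rho)\cdot K\cdot5\tau\gamma v=800\rho Mv.\qquad\square$$

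**Part (a).** Let $v_t=16^{-t}$. Choose $m_t$ by Lemma 1 with $\xi=\frac12$, $a=1/(204800M)$ and failure probability $\delta/(2t^2)$.

We claim that, as long as all earlier executions were accurate and missed $D_\epsilon$, the pair $(Y_t,v_t)$ satisfies the hypothesis of Lemma 3 and $|Y_t|\le12800\rho Mv_t$. The last inequality gives $a\le\rho v_t/(16|Y_t|)$. So, conditionally on the past, execution $t$ is accurate with probability at least $1-\delta/(2t^2)$.

For $t=1$, take $\bar\alpha=+\infty$ and use $\rho M\ge1$. For the induction step, let $\bar\alpha$ be the threshold of execution $t$. Lemma 3 gives the bound on $|Y_{t+1}|$. For $f^*+\epsilon\le\beta\le\bar\alpha$, it also gives
$$|D_\beta\setminus Y_{t+1}|\le|D_\beta\setminus B_{\bar\alpha}|+\sigma v_t\le\theta|D_\beta|+\rho v_{t+1}/4.$$
Taking $\beta=\bar\alpha$ yields $|Y_{t+1}\cap D_{\bar\alpha}|\ge v_t/4-v_{t+1}/4\ge2v_{t+1}$. This proves the claim.

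At $T=\lceil\log_{16}(5/|D_\epsilon|)\rceil=O(L)$, the conclusion $|D_\epsilon|<5v_T$ of Lemma 3 is false. Hence $D_\epsilon$ is hit within $T$ executions, except with probability $\sum_t\delta/(2t^2)<\delta$. Summing $m_1,\dots,m_T$ gives the bound.

**Part (b).** In round $t$, the variant runs $\mathtt{Learn}(X,v_t,m_t)$, where $m_t$ comes from Lemma 1 with $\xi=\frac12$, $a=\rho v_t/16$ and failure probability $\delta/2$. It then evaluates $\lceil v_t^{-1}\ln(2/\delta)\rceil$ uniform points of the returned set $Y'$.

Consider the first $t$ with $v_t^2\le|D_\epsilon|/(800M)$. Lemma 3 applies with $\bar\alpha=+\infty$. If the execution is accurate and misses $D_\epsilon$, then $|Y'\cap D_\epsilon|\ge|B_\alpha\cap D_\epsilon|\ge\rho|D_\epsilon|$. Each further point then hits $D_\epsilon$ with probability at least $|D_\epsilon|/(800Mv_t)\ge v_t$.

This round therefore fails with probability at most $\delta$. The costs of the rounds grow geometrically, and $1/v_t=O(\sqrt{M/|D_\epsilon|})$, which gives the bound. $\square$

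### Proofs of the Corollaries

**LEMMA 4**
*(i) Let $A,B$ be boxes with $|A\cap B|\ge e^{-u}|B|>0$. A uniform point of $B$ lies outside the sides of $A$ in more than $k$ coordinates with probability at most $\Pr[\mathrm{Poi}(u)>k]$.*

*(ii) For $k\ge0$, $\ \max_{u\ge0}\Pr[1\le\mathrm{Poi}(u)\le k]=1-1/\Gamma_k$.*

*(iii) For $k\ge1$, $\ \Pr[\mathrm{Poi}(u_k)>k]\le e^{-u_k}$. Hence $e^{u_k}/2\le\Gamma_k\le e^{u_k}$. Moreover, $k=eu_k-\frac12\ln u_k+O(1)$.*

*Proof.* (i) The coordinates are independent. Coordinate $i$ lies in the $i$-th side of $A$ with probability $e^{-w_i}$, where $\sum_iw_i\le u$. The indicator that it lies outside is distributed as $\min\{1,\mathrm{Poi}(w_i)\}$. The sum of the indicators is thus stochastically dominated by $\mathrm{Poi}(u)$.

(ii) The case $k=0$ is trivial. Otherwise the derivative in $u$ is $e^{-u}(1-u^k/k!)$, so the maximum is attained at $u_k$.

(iii) We have $\Pr[\mathrm{Poi}(u_k)=k]=e^{-u_k}$. Each later term is at most half of its predecessor, because $u_k\le(k+1)/2$ by the AM–GM inequality. Stirling's formula gives $u_k=k/e+(\ln k)/(2e)+O(1)$, which implies the last claim. $\square$

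Subcubes, boxes and balls have VC dimension $O(n)$. Polynomial sublevel sets have VC dimension at most $\binom{n+q}q$. It remains to construct the halos, which we always intersect with $X$.

**Corollary 1.** Suppose that $|A\cap B|\ge s|B|$. The two subcubes agree on every coordinate fixed in both. If $j$ coordinates are fixed in $A$ and free in $B$, then $2^{-j}=|A\cap B|/|B|\ge s$. So $B$ lies within Hamming distance $k$ of $A$, and this neighborhood has measure at most $(n+1)^k|A|$. $\square$

**Corollary 2.** Let $a_i$ and $b_i$ be the side lengths of $A$ and $B$. If $|A\cap B|\ge s|B|>0$, then corresponding sides intersect and $b_i\le a_i/s$.

Let $N(A)$ consist of the points that leave the sides of $A$ in at most $k$ coordinates, and by at most $a_i/s$ in coordinate $i$. Then
$$|N(A)|\le|A|\sum_{j\le k}\binom nj(2/s)^j\le(3n/s)^k|A|.$$
By Lemma 4(i) and (iii), $|B\setminus N(A)|\le e^{-u_k}|B|\le s|B|$. Allowing all $n$ coordinates to leave gives a full halo with $K\le(1+2/s)^n$.

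Since $\ln(1/s)=\ln\gamma+O(1)$, Lemma 4(iii) shows that the least admissible $k$ is $e\ln\gamma-\frac12\ln\ln\gamma+O(1)$. $\square$

**Corollary 3(a).** Scale so that $A$ is the unit ball, and put $\ell=\ln(1/s)$. Let $B$ have center $z$ and radius $r$, and suppose that it satisfies the overlap condition. Then $R=\max\{1,r\}\le s^{-1/n}$.

The set $A\cap B$ lies in the ball of radius $(R^2-\|z\|^2/4)^{1/2}$ about $z/2$. Hence $s\le(1-\|z\|^2/(4R^2))^{n/2}$, and so $\|z\|^2\le8R^2\ell/n$.

A cap $\{y_1>t\}$ of the unit ball, with $0\le t\le1$, lies in a ball of radius $\sqrt{1-t^2}$. So a uniform point $y$ of the unit ball satisfies $\langle y,z\rangle\le\|z\|\sqrt{2\ell/n}$ with probability at least $1-s$. In that case,
$$\|z+ry\|^2\le s^{-2/n}(1+16\ell/n).$$
The ball defined by this inequality has measure at most $s^{-1}e^{8\ell}|A|=s^{-9}|A|$. $\square$

**Corollary 3(b).** Let $A=\{Q\le0\}$ have positive measure. If $Q$ is constant, take $N(A)=X$. Otherwise $F(y)=|\{Q\le y\}|$ is continuous, and it is log-concave by the Brunn–Minkowski inequality. Choose $w>0$ with $F(-w)=s^2|A|/2$.

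Let $B$ satisfy the overlap condition. It is a convex body with $s|A|\le|B|$, so $F(-w)\le s|B|/2$. A uniform point of $B$ therefore satisfies $-w<Q\le0$ with probability at least $s/2$.

Apply Lemma 2 with $z=2s^{-1}\ln(1/s)$, and put $G=(c_1z)^q$. The set $N(A)=\{Q\le Gw\}$ misses at most a fraction $(1-s/2)^z\le s$ of $B$. By log-concavity,
$$\frac{F(Gw)}{F(0)}\le\Big(\frac{F(0)}{F(-w)}\Big)^G=(2/s^2)^G.\qquad\square$$

### Proof of Theorem 2

Since $\theta=0$, we may take $B_\alpha$ to be the smallest closed box containing almost all of $D_\alpha$. These boxes increase with $\alpha$. Put $B_\infty=X$.

The union of the sets $D_\beta\setminus B_\beta$ over rational $\beta>f^*+\epsilon$ is null. So almost surely, simultaneously for all $\alpha>f^*+\epsilon$, every sampled point with $f(x)<\alpha$ lies in $B_\alpha$. Since $\tau=1$, the sets $\{f<\alpha\}$ and $D_\alpha$ differ by a null set, and sampled values outside $D_\epsilon$ are almost surely distinct.

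Until $D_\epsilon$ is hit or one of the estimates below fails, we maintain
$$\alpha>f^*+\epsilon,\qquad A\subseteq B_\alpha,\qquad|A|\ge|B_\alpha|/\kappa.\tag{6}$$
This holds initially, and growing preserves it. Within a round, write $B=B_\alpha$ and $D=D_\alpha$. Call $A$ *saturated* if
$$|D\cap A|\ge(1/\kappa+\Delta/2)|B|.$$
Further growth preserves saturation.

**Growing saturates the box.** Suppose that $A$ is not saturated. By Lemma 4(i) and (3), the points of $D$ that leave the sides of $A$ in between $1$ and $k$ coordinates have measure at least
$$\Big(\frac1\gamma-\frac1\kappa-\frac\Delta2-\Pr[\mathrm{Poi}(u_k)>k]\Big)|B|=\frac\Delta2|B|.$$
By (6), no point of $B$ has an overshoot above $\kappa$. The points of $B$ with some overshoot in $(0,\Delta/(8n))$ have measure at most $\Delta|B|/4$. Removing them leaves a set $U\subseteq D\cap B$ with $|U|\ge\Delta|A|/4$.

Let $Z_j=\int_{\Delta/(8n)}^\kappa o^{-1/j}\,do$. Then $Z_1=\ln(8n\kappa/\Delta)$, and $Z_j\le2\kappa$ for $j\ge2$. Take $x\in U$ with $j$ overshoots, the largest of which is $\bar o$. The proposal density at $x$ is at least
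$$\frac1{k\binom nj|A|}\prod_i\frac{o_i^{-1/j}}{2Z_j}\ \ge\ \frac1{k(2nZ_j)^j\,|A|\,\bar o}.$$
Accepting $x$ increases $\ln|A|$ by at least $\ln(1+\bar o)\ge\bar o/(2\kappa)$. The factor $\bar o$ cancels. Integrating over $U$, the expected increase in one step is at least $1/R$, where
$$R=\frac{8\kappa k}\Delta\max_{1\le j\le k}(2nZ_j)^j=O(n^k+n\ln n).$$

By (6), the total increase within a round is at most $u_k$. From any state satisfying (6), the expected number of steps before saturation is thus at most $u_kR$. By Markov's inequality, a block of $\lceil2u_kR\rceil$ steps saturates $A$ with probability at least $\frac12$. Let $m_t$ consist of $\lceil\log_2(4t^2/\delta)\rceil$ blocks. Growing then fails with probability at most $\delta/(4t^2)$.

**Shrinking preserves (6) and makes progress.** Let $P$ be the uniform distribution on the saturated box $A$, and let $\hat P$ be the empirical distribution of the $m_t'$ points. By Lemma 1 with $a=\frac12$, some $m_t'=O(\Delta^{-2}(n+\ln(t/\delta)))$ with $m_t'\ge16/\Delta$ has the following property. Except with probability $\delta/(4t^2)$, we have $|\hat P-P|\le\Delta/16$ on all intersections of a box with a strict sublevel set.

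Suppose that this holds and that no sampled point lies in $D_\epsilon$. Saturation gives $P(D)\ge\Delta/2$, so $\hat P(f<\alpha)\ge7\Delta/16$. The update removes between $\Delta/4$ and $5\Delta/16$ of this empirical mass. The new threshold $\alpha'$ and the new box $A'$ are therefore defined, with $f^*+\epsilon<\alpha'<\alpha$ and $A'\subseteq B_{\alpha'}$.

The box $A'$ contains all the remaining positive points. Hence $P(A')\ge P(D)-5\Delta/16-2\Delta/16$, and
$$|A'|\ge|D\cap A|-\Delta|A|/2\ge|B|/\kappa\ge|B_{\alpha'}|/\kappa.$$
This restores (6). Moreover, $P(D\setminus D_{\alpha'})\ge\Delta/4-2\Delta/16=\Delta/8$ and $|A|\ge|D|/\kappa$, so
$$|D_{\alpha'}|\le\big(1-\Delta/(8\kappa)\big)|D_\alpha|.$$

Since $D_\epsilon\subseteq D_{\alpha'}$, this can happen at most $8\kappa L/\Delta$ times. The failure probabilities sum to less than $\delta$, and summing $m_t+m_t'$ gives the query bound. Sampling a point and updating a box take $O(n)$ operations, and the threshold is found by linear-time selection. $\square$

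### Proofs of the Lower Bounds

**LEMMA 5**
*Let $g$ be a fixed function. Let $f$ be a random function that equals $g$ outside a random set $W$ containing the target $D_\epsilon$ of $f$. Suppose that $\Pr[x\in W]\le\eta$ for every $x$. An algorithm that succeeds with probability at least $1-\delta$ on every such $f$ needs $(1-\delta)/\eta$ queries.*

*Proof.* Fix the random seed of the algorithm. Its runs on $f$ and $g$ agree up to the first query in $W$. The first $m$ queries on $g$ do not depend on $W$, so one of them lies in $W$ with probability at most $m\eta$. Now average over the seed. $\square$

In each construction, $f=-1$ on the target, $f\ge0$ elsewhere, and $\epsilon=\frac12$. Rescaling $f$ gives any other $\epsilon$.

**Theorem 3.** Let $g(x)=x$ and $r=1/(2N)$. Choose $I=[z,z+r)$ uniformly among the $N$ equal cells of $[\frac12,1)$. Choose $J$ uniformly among the $N$ equal half-open cells of $[0,r)$. Every point lies in $W=I\cup J$ with probability at most $1/N$.

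The function $\varphi(a)=|[0,a]\cup J|$ is continuous and nondecreasing on $[0,r]$, with $\varphi(0)=r/N$ and $\varphi(r)=r$. Let $f=g$ outside $W$, let $f=-1$ on $J\cup[z,z+r/N]$, and let
$$f(z+y)=\min\{a\in[0,r]:\varphi(a)\ge y\}\qquad(r/N<y<r).$$
The last expression is strictly increasing in $y$, so $\tau=1$. Also $|D_\epsilon|=2r/N=N^{-2}$.

For $-\frac12\le\beta<r$, exactly half of $D_\beta$ lies in $[0,r]$, and the other half is an initial segment of $I$. For $\alpha<r$, we may therefore take $B_\alpha=D_\alpha\cap I$.

For $\alpha\ge r$, take $B_\alpha=[0,\min(\alpha,1)]$. This contains half of $D_\beta$ for $\beta<r$. For $r\le\beta\le\alpha$, it contains measure at least $r$ of $D_\beta$ and misses at most $|I|=r$.

In both cases $B_\alpha\subseteq D_\alpha$. So $f$ is $(1,\frac12,1)$-classifiable, and Lemma 5 applies. $\square$

**Theorem 4.** We work on $[-1,1]^n$, which is equivalent by rescaling. Put $\omega=(1/\Gamma_k-1/\gamma)/3>0$. Choose an integer $j>k$ with $2^{-j}\le\omega$ and
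$$\sup_{0\le y\le1}\Pr[1\le\mathrm{Bin}(j,y)\le k]\le1-1/\Gamma_k+\omega.\tag{7}$$
Every large $j$ satisfies (7). For $y\le j^{-2/3}$, the binomial is within total variation distance $jy^2\le j^{-1/3}$ of $\mathrm{Poi}(jy)$ (Le Cam 1960), and Lemma 4(ii) applies. For larger $y$, the probability is at most $\Pr[\mathrm{Bin}(j,j^{-2/3})\le k]$, which tends to zero.

*Construction.* Let $\zeta=\omega/j$, let $n\ge j$, and let $T\ge1$ be an integer. Independently choose a uniformly random set $S$ of $j$ coordinates and a uniform $t\in\{1,\dots,T\}$. Put $w=(\zeta/2)^t$.

Let $W$ consist of the points that have at least $k+1$ negative coordinates, all of which have their index in $S$ and their value in $[-w,-\zeta w]$. Define
$$g(x)=\begin{cases}\max_ix_i&\text{if all }x_i\ge0,\\1+\max_i(-x_i)&\text{otherwise.}\end{cases}$$
Let $f=g$ outside $W$. On $W$, let $f(x)=-1$ if $\max_ix_i\le w$, and $f(x)=\max_ix_i$ otherwise. Every level set above $-1$ is null, so $\tau=1$.

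*Every sublevel set fills a $1/\gamma$ fraction of a box containing it.* There are three cases.

- Let $w\le\alpha\le1$. Then $D_\alpha$ lies in $B_\alpha=[-w,\alpha]^S\times[0,\alpha]^{S^c}$. A point of this box belongs to $D_\alpha$ unless it has between $1$ and $k$ negative coordinates, or has a coordinate in $(-\zeta w,0)$. By (7),
$$|D_\alpha|/|B_\alpha|\ge1/\Gamma_k-\omega-j\zeta=1/\gamma+\omega.$$
- Let $-\frac12<\alpha<w$. Then $D_\epsilon\subseteq D_\alpha\subseteq B_w$ and $D_\epsilon=D_w\setminus[0,w]^n$. The removed cube is a fraction $2^{-j}\le\omega$ of $B_w$, so $|D_\epsilon|\ge|B_w|/\gamma$.
- Let $\alpha=1+b$ with $0<b\le1$. Then $D_\alpha=[-b,1]^n\cup W$. It fills at least a fraction $(1+w)^{-j}\ge1-\omega\ge1/\gamma$ of $[-\max(b,w),1]^S\times[-b,1]^{S^c}$. For larger $\alpha$, we have $D_\alpha=X$.

*The set $W$ is hard to hit.* The intervals $[-w,-\zeta w]$ for different $t$ are disjoint, so a fixed point can lie in $W$ for at most one $t$. Any $k+1$ given indices lie in $S$ with probability at most $(j/n)^{k+1}$. By Lemma 5, at least $(1-\delta)T(n/j)^{k+1}$ queries are needed.

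Finally, $|D_\epsilon|\ge(w/2)^n/\gamma$. Hence $L\le CnT$ for some $C\ge j$ depending only on $k$ and $\gamma$. Taking $T=\lfloor L_0/(Cn)\rfloor\ge L_0/(2Cn)$ proves the theorem. $\square$

**Theorem 5(a).** Put $k=\lfloor\log_2\gamma\rfloor$. Let $g(x)$ be the largest index $i$ with $x_i=1$, and let $g(0)=0$. Choose a uniform point $z$ of Hamming weight $k$. Let $f=g$ except that $f(z)=-1$.

The nonempty sublevel sets are $\{z\}$ and $C_i\cup\{z\}$ for $0\le i\le n$, where $C_i=\{g\le i\}$ is a subcube with $2^i$ points. Consecutive sizes differ by a factor of at most $2$, so $\tau=2$ is valid. The set $\{z\}$ is itself a subcube. Freeing the $k$ coordinates in the support of $z$ enlarges $C_i$ by a factor of at most $2^k\le\gamma$, and the resulting subcube contains $z$. Apply Lemma 5 with $W=\{z\}$. $\square$

**Theorem 5(b).** Let $g(x)=\|x\|$, and choose a uniform unit vector $z$. Write $x_\perp$ for the component of $x$ orthogonal to $z$. Put $r=1/\gamma$ and
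$$E_a=\{x:\|x_\perp\|^2+\langle x,z\rangle^2/\gamma^2\le a^2\},\qquad W=\{x\in E_r:|\langle x,z\rangle|\ge1/(4\sqrt n)\}.$$
Note that $E_r\subseteq X$. Let $f=-1$ on $W$ and $f=g$ elsewhere, so that $\tau=1$.

For $x$ uniform in $E_r$, the variable $\langle x,z\rangle$ is distributed as one coordinate of a uniform point of the unit ball. Its density is at most $\sqrt n$, so $|W|\ge|E_r|/2$.

For $\alpha<r$, take $B_\alpha=E_r$. For $r\le\alpha\le1$, take $B_\alpha=E_\alpha\cap X$, whose measure is at most $\gamma|\{g\le\alpha\}|$. For $\alpha>1$, take $B_\alpha=X$. In each case $B_\alpha\supseteq D_\alpha$ and $|B_\alpha|\le\gamma|D_\alpha|$.

A point $x\in W$ has $\|x_\perp\|\le1/\gamma$. Since $\gamma^2\le n$,
$$\frac{\langle x,z\rangle^2}{\|x\|^2}\ge\frac{\gamma^2}{\gamma^2+16n}\ge\frac{\gamma^2}{17n}.$$
The spherical cap bound $\Pr[|\langle x,z\rangle|\ge t\|x\|]\le2e^{-nt^2/2}$ (Ball 1997) gives $\Pr[x\in W]\le2e^{-\gamma^2/34}$. Lemma 5 completes the proof. $\square$
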